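\documentclass[aps,prx,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{Why Do Square Wave Collisions Have an Overlap Gap?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A collision of a binary perceptron is a pair of weight vectors that label a
dataset identically. Benedetti et al.\ found that, for a square wave activation
of small period, collisions of internal overlap $q_1$ have the $m$-overlap gap
property above the density $[\log 2+H_B(q_1)]/\log(1+m)$. Their derivation is a
saddle point computation over $2m\times 2m$ overlap matrices, carried out under
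a symmetric ansatz when $m>2$. We give a short elementary proof for every $m$,
with no ansatz. A pigeonhole argument on a group of sign flips and one
application of the Cauchy--Schwarz inequality replace the optimization over
matrices. We also show that the formula is the exact annealed threshold in the
limit of small period.
\end{abstract}
\maketitle

A binary perceptron with data matrix $A\in\R^{P\times N}$ maps a weight vector
$x\in\{\pm1\}^N$ to the labels $f_A(x)=\varphi(Ax/\sqrt N)$, where the
activation $\varphi$ acts on each entry. A \emph{collision} is a pair $x\neq y$
with $f_A(x)=f_A(y)$. When the density $\alpha=P/N$ is below one, collisions
must exist. If they are also hard to find, then $f_A$ is a collision resistant
hash function.

Benedetti et al.~\cite{BBM} proposed such a function based on the square wave
perceptron. Their evidence for hardness is the multi overlap gap property
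($m$-OGP): there are no $m$ collisions whose mutual overlaps all lie in a
certain window. Properties of this kind are known to obstruct local and stable
algorithms in other random problems~\cite{RV,GS,Gam}, including the symmetric
binary perceptron~\cite{GKPX}.

The difficulty is to bound the probability that $m$ given pairs all collide on
one row of $A$. This probability depends on a $2m\times2m$ overlap matrix which
the window does not determine, and which may be singular. For $m=2$,
Ref.~\cite{BBM} classifies these matrices by rank and settles one case by
evaluating an integral numerically. For larger $m$ it assumes that the
dominant matrix is symmetric under permutations of the
pairs.\footnote{Our descriptions of Ref.~\cite{BBM}, and its section and
equation numbers, refer to the arXiv version.}

Two other papers by the same authors are close to this one.
Ref.~\cite{SWP} treats the storage and teacher--student problems for the square
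wave. Ref.~\cite{Rand} proves an OGP for collisions rigorously, but for a
different activation, whose thresholds are drawn independently in each row. It
uses that extra randomness to bound the row probability. We know of no earlier
complete proof for the square wave.

\section{Summary of the Contributions}

Throughout, $\varphi$ is the square wave of period $2\delta$,
\begin{equation}
\varphi(h)=\begin{cases}+1,& h\in[0,\delta)+2\delta\Z,\\
-1,& h\in[\delta,2\delta)+2\delta\Z,\end{cases}
\end{equation}
and the entries of $A$ are independent standard Gaussians.
Appendix~\ref{app:univ} extends the results to any other law with mean zero and
variance one. Put
\begin{equation}
H_B(q)=-\sum_{\pm}\frac{1\pm q}{2}\log\frac{1\pm q}{2},\qquad
S(q)=\log2+H_B(q),\qquad
\bar\alpha_m(q)=\frac{S(q)}{\log(1+m)} .
\end{equation}

Ref.~\cite{BBM} has no numbered theorems. Its main result, announced in its
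Sec.~I and made quantitative in its Eq.~(22), is that the $m$-OGP holds above a
threshold tending to $\bar\alpha_m(q_1)$ as $\delta\to0$. In particular, one
small $\delta$ gives an OGP at a density below one for all internal overlaps
$q_1$ up to some $q_*<1$. In Section~\ref{sec:ogp} we prove this for every
$m\ge2$ and every $q_*<1$. The proof never computes the row probability as a
function of the overlaps. It bounds it by $1/(m+1)$, up to a small error, for
all overlap matrices at once. Appendix~\ref{app:anti} handles overlaps $q_1$
very close to $-1$, and Appendix~\ref{app:tight} shows that the first moment
method cannot give a lower threshold. In Section~\ref{sec:hash} we deduce the
consequence for hash functions.

The first moment framework, the value $1/(m+1)$, the configurations that attain
it and the use of a code are all due to Ref.~\cite{BBM}. Counting tuples in a
narrow window close to overlap one follows Refs.~\cite{GKPX,BBM}. Treating a
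Gaussian as uniform modulo a short period is the familiar smoothing idea of
lattice cryptography~\cite{MR}. What is new here is the Lemma of
Section~\ref{sec:shl} and the reduction to it.

\section{Overlap Gaps in the Space of Collisions}
\label{sec:ogp}

\subsection{Multi Overlap Gap Property}

For pairs $c_a=(x_a,y_a)\in\{\pm1\}^{2N}$, the internal and external overlaps
are
\begin{equation}
q_i(c_a)=\frac{x_a\cdot y_a}{N},\qquad
q_e(c_a,c_b)=\frac{x_a\cdot x_b+y_a\cdot y_b}{2N}.
\end{equation}
Given an interval $W$, call $(c_1,\dots,c_m)$ a \emph{$(W,q_1)$-tuple} if
$q_i(c_a)=q_1$ for all $a$ and $q_e(c_a,c_b)\in W$ for all $a\ne b$. Let
$\cN_m(W,q_1)$ be the number of these tuples in which every $c_a$ is a
collision. The $m$-OGP holds at $q_1$ if $\cN_m(W,q_1)=0$ with high probability,
for some fixed window $W$ of positive length. As in the computation of
Ref.~\cite{BBM}, we take windows inside $[0,1]$.

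\begin{theorem}
Fix $m\ge2$.
\begin{enumerate}
\item[(a)] For every $q_*<1$ and $\gamma>0$ there are $\delta_*>0$ and two
windows in $(0,1)$ with the following property. If $\delta\le\delta_*$,
$-1\le q_1\le q_*$ and $P/N\ge\bar\alpha_m(q_1)+\gamma$, then one of the two
windows $W$, determined by $q_1$, satisfies
\[
\Pr[\cN_m(W,q_1)>0]\le\E\,\cN_m(W,q_1)\le e^{-\gamma N/2}.
\]
\item[(b)] Let $|q|<1$ and $0<\alpha<\bar\alpha_m(q)$. For all sufficiently
small $\delta$ and every window $W\subset[0,1]$, the mean $\E\,\cN_m(W,q_1)$
grows exponentially when $N\to\infty$, $P/N\to\alpha$, and $q_1\to q$ through
possible values of the overlap.
\end{enumerate}
\end{theorem}

Part (a) is the OGP. Together, the two parts say that the annealed threshold
$\alpha^m_{\rm OGP}(q)$ of Ref.~\cite{BBM} tends to $\bar\alpha_m(q)$ as
$\delta\to0$.

Fix a tuple and a row $g$ of $A$. Define the fields
$u_a=g\cdot x_a/\sqrt N$ and $v_a=g\cdot y_a/\sqrt N$, and the \emph{row
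probability}
\begin{equation}
\Pi=\Pr[\varphi(u_a)=\varphi(v_a)\text{ for }a=1,\dots,m].
\end{equation}
The rows are independent, so $\E\,\cN_m(W,q_1)$ is the sum of $\Pi^P$ over all
$(W,q_1)$-tuples.

\subsection{Strong Hashing Limit}
\label{sec:shl}

When $\delta\to0$, the fields modulo $2\delta$ become invariant under
translations along certain sign vectors. We first bound $\Pi$ when this
invariance is exact.

Let $d(z)=\mathrm{dist}(z,2\delta\Z)/\delta$. If $h$ is uniform on the circle
$\R/2\delta\Z$, then $d(h)$ is uniform on $[0,1]$, and for fixed $s,t,z$,
\begin{equation}
\Pr[\varphi(h+s)=\varphi(h+t)]=1-d(s-t),\qquad
\Pr[\varphi(h)=\varphi(z-h)]=d(z).
\label{eq:tent}
\end{equation}
The first identity measures the intersection of two half circles. The second
follows from it because $\varphi$ is odd away from its jumps. We write
$\one=(1,\dots,1)$, and we multiply sign vectors entry by entry.

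\begin{lemma}
Let $(u,v)$ be a random point of $(\R/2\delta\Z)^{2m}$, and let $\cT$ be a set
of vectors $(\xi,\zeta)\in\{\pm1\}^m\times\{\pm1\}^m$ such that
\begin{enumerate}
\item[(i)] $\cT$ contains $(\one,\one)$ and $(\one,-\one)$;
\item[(ii)] the halves $\xi$ and $\zeta$ of the members of $\cT$ together span
$\R^m$;
\item[(iii)] the law of $(u,v)$ is invariant under translation by every real
linear combination of members of $\cT$.
\end{enumerate}
Then $\Pr[\varphi(u_a)=\varphi(v_a)\text{ for all }a]\le 1/(m+1)$.
\end{lemma}

\begin{proof}
Put $\chi_a=\varphi(u_a)\varphi(v_a)$. We must bound $\Pr[\chi=\one]$.

\emph{Sign flips.} For $(\xi,\zeta)\in\cT$, translation by
$\frac\delta2[(\xi,\zeta)-(\one,\one)]$ subtracts half a period from exactly
those fields where $(\xi,\zeta)$ has entry $-1$. It therefore multiplies
$\chi$ by $\xi\zeta$. So the law of $\chi$ is invariant under the group
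$\Gamma\subset\{\pm1\}^m$ generated by the products $\xi\zeta$. This group
contains $-\one$. Write $|\Gamma|=2K$.

Each of the $m$ coordinates is a character of $\Gamma$ taking the value $-1$ at
$-\one$, and $\Gamma$ has exactly $K$ such characters. Hence there is a set $B$
of $k\ge m/K$ indices on which every element of $\Gamma$ is constant. Exactly
$K$ elements of $\Gamma$ equal $+1$ on $B$, and $\chi$ takes each of these
values with the same probability. Thus
\begin{equation}
K\Pr[\chi=\one]\le\Pr[\chi_B=\one].
\label{eq:flip}
\end{equation}

\emph{Cauchy--Schwarz.} By the choice of $B$, each member of $\cT$ has
$\zeta_B=\pm\xi_B$. By (ii), the vectors $\xi_B$ alone then span $\R^B$, and so
do the vectors $\zeta_B$. By (iii), each of $u_B$ and $v_B$ is uniform on
$(\R/2\delta\Z)^B$. They need not be independent.

Let $s,t$ be uniform on the circle, independent of each other and of $(u,v)$.
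By (i) and (iii), $(u+s\one,v+t\one)$ has the same law as $(u,v)$. For
$\ell\in\{\pm1\}^B$ let
$w_\ell(u)=\Pr_s[\varphi(u_a+s)=\ell_a\text{ for all }a\in B]$. Since $u_B$ and
$v_B$ have the same law, the Cauchy--Schwarz inequality gives
\begin{equation}
\Pr[\chi_B=\one]=\E\sum_\ell w_\ell(u)w_\ell(v)\le\E\sum_\ell w_\ell(u)^2
=\Pr[\varphi(u_a+s)=\varphi(u_a+t)\text{ for all }a\in B].
\end{equation}
Given $s$ and $t$, the $k$ events on the right are independent. By
\eqref{eq:tent}, the right side equals $\E[1-d(s-t)]^k=1/(k+1)$. With
\eqref{eq:flip},
\[
\Pr[\chi=\one]\le\frac1{K(k+1)}\le\frac1{m+K}\le\frac1{m+1}.\qedhere
\]
\end{proof}

\subsection{Row Probability at Positive Period}

For $0<\epsilon\le1/4$ we use the window
$W_\epsilon=[\,1-\epsilon-\frac{\epsilon}{2m},\,1-\epsilon\,]$.

\begin{proposition}
If $1-|q_1|\ge2m\epsilon$, or if $1+q_1\le\epsilon/(2m^2)$, then every
$(W_\epsilon,q_1)$-tuple has
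\begin{equation}
\Pi\le\frac1{m+1}+8^m\delta\sqrt{m/\epsilon}.
\label{eq:row}
\end{equation}
\end{proposition}

Both cases use two simple facts.

\emph{Smoothing.} Suppose a Gaussian vector has covariance
$\Sigma\succeq\sigma^2\Id$. Adding an independent vector of length at most $L$
changes its law by at most $L/(\sigma\sqrt{2\pi})$ in total variation. Indeed,
for a fixed shift $h$ the distance is $\Pr[|Z|\le|\Sigma^{-1/2}h|/2]$, with $Z$
a standard Gaussian, and we may average over $h$.

\emph{Linear independence.} If a set $R$ omits at most $\epsilon N/(4m)$ of the
$N$ coordinates, then for all $\lambda\in\R^m$,
\begin{equation}
\frac1{2N}\sum_{i\in R}\Big[\Big(\sum_a\lambda_ax_{ai}\Big)^2
+\Big(\sum_a\lambda_ay_{ai}\Big)^2\Big]\ge\frac\epsilon4|\lambda|^2 .
\label{eq:indep}
\end{equation}
To see this, note that the sum over all coordinates is the quadratic form of
the matrix $q_e(c_a,c_b)$. This matrix is
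$(1-\epsilon)\one\one^\top+\epsilon\,\Id-E$, where the entries of $E$ lie in
$[0,\epsilon/(2m)]$. So the full sum is at least $\epsilon|\lambda|^2/2$. Each
omitted coordinate removes at most $m|\lambda|^2/N$.

\begin{proof}[Proof of the Proposition when $1-|q_1|\ge2m\epsilon$]
Define the \emph{type} of coordinate $i$ to be the sign vector
$x_{1i}\,(x_{1i},\dots,x_{mi},y_{1i},\dots,y_{mi})$. There are at most
$2^{2m-1}$ types. Grouping coordinates by type gives
\begin{equation}
(u,v)=\sum_\tau G_\tau\,\tau,\qquad
G_\tau=\frac1{\sqrt N}\sum_{i\text{ of type }\tau}x_{1i}g_i .
\end{equation}
The $G_\tau$ are independent Gaussians, and the variance of $G_\tau$ is the
fraction of coordinates of type $\tau$. Let $\cT$ be the set of types for which
this fraction is at least $\eta=\epsilon/(2^{2m+1}m)$. We check the hypotheses
of the Lemma.

(i) The Hamming distance from $c_1$ to $c_a$ is
$N[1-q_e(c_1,c_a)]\le(1+\frac1{2m})\epsilon N$. So all $m$ pairs coincide
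outside a set of at most $(m-\frac12)\epsilon N$ coordinates. Each of the types
$(\one,\pm\one)$ therefore occupies a fraction at least
$(1-|q_1|)/2-(m-\frac12)\epsilon\ge\epsilon/2\ge\eta$.

(ii) Let $R$ be the set of coordinates whose type is in $\cT$. It omits at most
$2^{2m-1}\eta N=\epsilon N/(4m)$ coordinates. By \eqref{eq:indep}, no nonzero
$\lambda$ is orthogonal to both halves of every member of $\cT$.

(iii) For each $\tau\in\cT$, add to $G_\tau$ an independent variable uniform on
$[-\delta,\delta]$. By smoothing, this changes $\Pi$ by at most
$2^{2m-1}\delta/\sqrt{2\pi\eta}\le8^m\delta\sqrt{m/\epsilon}$. The modified
variables are independent and exactly uniform modulo $2\delta$. Since the types
are integer vectors, the modified $(u,v)$ modulo $2\delta$ satisfies (iii).

The Lemma now gives \eqref{eq:row}.
\end{proof}

The other case is proved in Appendix~\ref{app:anti}. It is needed only to make
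$\delta_*$ uniform as $q_1\to-1$.

\subsection{Existence of the Gap}

\begin{proof}[Proof of part (a) of the Theorem]
Choose $0<\epsilon_0\le\min\{1/4,1-q_*\}$ so small that
$2mH_B(1-2\epsilon_0)\le\gamma/4$. Take $\epsilon=\epsilon_0$ if
$1+q_1\le\epsilon_0/(2m^2)$, and $\epsilon=\epsilon_0/(4m^3)$ otherwise. In
both cases the Proposition applies. (For $q_1$ in a compact subset of $(-1,1)$,
a small enough $\epsilon_0$ leaves only the second case.) Put
$\theta=\gamma/(8+4\gamma)$. Choose $\delta_*$ so that, for both values of
$\epsilon$ and all $\delta\le\delta_*$, the right side of \eqref{eq:row} is at
most $e^\theta/(m+1)$.

There are at most $2^N\binom{N}{N(1-q_1)/2}\le e^{NS(q_1)}$ choices for $c_1$.
Every other $c_a$ lies in the Hamming ball of radius $2\epsilon N$ around $c_1$
in $\{\pm1\}^{2N}$, which has at most $e^{2NH_B(1-2\epsilon)}$ points. So there
are at most $e^{N[S(q_1)+\gamma/4]}$ tuples. Since $\bar\alpha_m\le2$ and
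$\theta<1<\log(1+m)$,
\begin{align*}
\frac1N\log\E\,\cN_m(W_\epsilon,q_1)
&\le S(q_1)+\frac\gamma4-[\bar\alpha_m(q_1)+\gamma]\,[\log(1+m)-\theta]\\
&\le\frac\gamma4-\gamma+(2+\gamma)\theta=-\frac\gamma2 .
\end{align*}
Markov's inequality completes the proof.
\end{proof}

\section{Hash Functions from the Square Wave Perceptron}
\label{sec:hash}

Following Ref.~\cite{BBM}, we exclude overlaps close to one by encoding the
input with an error correcting code.

\begin{corollary}
Let $m\ge2$ and $0<q_*<1$, and suppose that
\begin{equation}
\frac{2\log2}{\log(1+m)}<\alpha<r<1-\frac{H_B(q_*)}{\log2}.
\label{eq:params}
\end{equation}
For large $N$ there is a code
$\mathrm{ECC}:\{0,1\}^{\lfloor rN\rfloor}\to\{\pm1\}^N$ with the following
property, for all sufficiently small $\delta$ and $P=\lceil\alpha N\rceil$. The
map $f_A\circ\mathrm{ECC}$ is shrinking and so has collisions. With probability
$1-e^{-\Omega(N)}$, the gap of part (a) is present simultaneously at every
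overlap that two distinct codewords can have.
\end{corollary}

\begin{proof}
A Hamming ball of radius $(1-q_*)N/2$ has at most $e^{NH_B(q_*)}$ points.
Choosing codewords greedily, as in the Gilbert--Varshamov bound, gives a code
of the stated size with all overlaps at most $q_*$. The map is shrinking
because $\alpha<r$. Since $S\le2\log2$, part (a) applies to every $q_1\le q_*$
with $\gamma=\alpha-2\log2/\log(1+m)$. Take a union bound over the at most
$N+1$ values of $q_1$.
\end{proof}

Parameters satisfying \eqref{eq:params} exist for every $m\ge4$. By increasing
$m$, the compression ratio $\alpha/r$ can be made as small as desired.

\section{Conclusions}

The factor $\log(1+m)$ in the threshold comes from a simple trade-off. If the
$m$ pairs disagree on the same coordinates, Cauchy--Schwarz bounds the row
probability by $1/(m+1)$. If they do not, the group of sign flips is larger. The
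factor $K$ gained from it more than pays for keeping only $m/K$ of the pairs.
No assumption on the form of the overlap matrix is needed.

Our statements concern the geometry of collisions at small period. We have not
verified the numerical thresholds of Ref.~\cite{BBM} at moderate $\delta$. That
the gap implies collision resistance against all efficient algorithms is a
conjecture in that paper, and it remains one.

\appendix
\section*{Supplemental Material}

\section{Nearly Antipodal Pairs}
\label{app:anti}

We prove the Proposition when $1+q_1\le\epsilon/(2m^2)$. Let $R$ be the set of
coordinates at which $y_{ai}=-x_{ai}$ for every $a$. It omits at most
$m(1+q_1)N/2\le\epsilon N/(4m)$ coordinates.

Condition on the entries of $g$ outside $R$. This fixes the sums $z_a=u_a+v_a$.
By \eqref{eq:indep}, it leaves $u$ Gaussian with covariance at least
$(\epsilon/4)\Id$. Add to $u$ an independent uniform vector in
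$[-\delta,\delta]^m$, keeping $z$ fixed. By smoothing, this changes $\Pi$ by at
most $\delta\sqrt{m/\epsilon}$, and it makes the $u_a$ independent and uniform
modulo $2\delta$. The $z_a$ all have the same law, so \eqref{eq:tent} and
H\"older's inequality give
\begin{equation}
\Pi-\delta\sqrt{m/\epsilon}\le\E\prod_a d(z_a)\le\E\,d(z_1)^m .
\end{equation}

If $q_1=-1$, the right side is zero. Otherwise $z_1$ is a centered Gaussian of
variance $2(1+q_1)$. Put $\nu=e^{-\pi^2(1+q_1)/\delta^2}$. The density of
$d(z_1)$ at $\rho\in[0,1]$ is
\begin{equation}
\sum_{n\in\Z}\nu^{n^2}\cos(n\pi\rho)
=\prod_{n\ge1}(1-\nu^{2n})\big(1+2\nu^{2n-1}\cos\pi\rho+\nu^{4n-2}\big),
\end{equation}
where the equality is Jacobi's triple product identity~\cite{WW}. Each factor
is positive and decreasing in $\rho$. So $d(z_1)$ is stochastically dominated
by a uniform variable, and $\E\,d(z_1)^m\le1/(m+1)$. \qed

\section{Tightness of the Annealed Threshold}
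\label{app:tight}

We prove part (b). Let $Q$ denote the $2m\times2m$ matrix of overlaps of a
tuple, which is the covariance matrix of its fields. The row probability is a
continuous function $\Pi(Q)$, because every field is a standard Gaussian and so
almost surely avoids the jumps of $\varphi$. Below, $o_\delta(1)$ denotes an
error that tends to zero with $\delta$ and depends otherwise only on $m$, $q$
and $\alpha$.

For one pair of overlap $q$, write the fields as $(X+Y,X-Y)$. Here $X$ and $Y$
are independent centered Gaussians, of variances $(1+q)/2$ and $(1-q)/2$. Let
$C$ be the event that the two labels agree. Smoothing and \eqref{eq:tent} give
$\Pr[C\mid Y]=1-d(2Y)+o_\delta(1)$ and $\Pr[C\mid X]=d(2X)+o_\delta(1)$.
Smoothing also shows that $d(2X)$ and $d(2Y)$ are within $o_\delta(1)$ of
uniform in total variation. Hence, up to errors $o_\delta(1)$,
\begin{equation}
\Pr[C]=\frac12,\qquad
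\E\big(\Pr[C\mid X]^m\big)=\E\big(\Pr[C\mid Y]^m\big)=\frac1{m+1}.
\label{eq:single}
\end{equation}
Fix $p$ in the interior of $W$. We construct many tuples whose external
overlaps tend to $p$.

\emph{Case $p>1/2$.} Suppose first that $q\ge0$. Make $m$ copies of a pair
$(x,y)$ of overlap $q_1$. Independently for each copy and each coordinate where
$x_i=y_i$, flip both entries with probability $\beta$. This preserves the
internal overlap. Since $(1-q)/2<p<1$, we can choose $\beta$ with
\[
\frac{1-q}2+\frac{1+q}2(1-2\beta)^2=p .
\]
By the law of large numbers, some outcome has external overlaps tending to $p$
and overlap matrix tending to the covariance $Q$ of the fields
$(X_0+X_a'+Y,\,X_0+X_a'-Y)$. Here $X_0,X_1',\dots,X_m',Y$ are independent
centered Gaussians, $X_0$ has variance $(1+q)(1-2\beta)^2/2$, and each
$X_0+X_a'$ has the law of $X$. Conditional independence and Jensen's inequality
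give
\[
\Pi(Q)=\E\big(\Pr[C\mid X_0,Y]^m\big)\ge\E\big(\Pr[C\mid Y]^m\big)
=\frac1{m+1}+o_\delta(1).
\]
If $q<0$, flip instead at the coordinates where $x_i\ne y_i$, which exchanges
the roles of $X$ and $Y$.

Signed permutations of the coordinates preserve all overlaps and act
transitively on the pairs of overlap $q_1$. So there are at least
$e^{NS(q)+o(N)}$ tuples with the same overlap matrix, and
\begin{equation}
\liminf_N\frac1N\log\E\,\cN_m\ge S(q)-\alpha\log(1+m)+o_\delta(1).
\label{eq:low1}
\end{equation}

\emph{Case $p\le1/2$.} Fix a set $F$ of $\lfloor pN\rfloor$ coordinates. Divide
the required $N(1-q_1)/2$ disagreements between $F$ and its complement in
proportion to their sizes, up to rounding. On $F$ choose one pair, shared by
all $m$ members of the tuple. On the complement choose $m$ pairs independently.
The number of choices is $\exp\{NS(q)[p+m(1-p)]+o(N)\}$, and
$p+m(1-p)\ge(m+1)/2$.

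For a uniformly random choice, the contribution of the complement to an overlap
between different members has mean zero and variance $O(1/N)$. So all but a
vanishing fraction of the choices have overlap matrix within $o(1)$ of
\[
Q=\big[p\,\one\one^\top+(1-p)\Id\big]\otimes
\begin{pmatrix}1&q\\q&1\end{pmatrix}.
\]
Under this covariance the $m$ pairs of fields are independent and identically
distributed given their common part. Jensen's inequality and \eqref{eq:single}
give $\Pi(Q)\ge2^{-m}+o_\delta(1)$. Since $4^m\le(m+1)^{m+1}$ for $m\ge2$,
\begin{equation}
\liminf_N\frac1N\log\E\,\cN_m
\ge\frac{m+1}2\,\big[S(q)-\alpha\log(1+m)\big]+o_\delta(1).
\label{eq:low2}
\end{equation}

If $\alpha<\bar\alpha_m(q)$, both \eqref{eq:low1} and \eqref{eq:low2} are
positive for all small $\delta$, uniformly in $p$. \qed

\section{Non-Gaussian Disorder}
\label{app:univ}

Let the entries of $A$ be i.i.d.\ with any fixed law of mean zero and variance
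one. For fixed $m$ and $\delta$, we claim that the row probability differs from
its Gaussian value by $o(1)$ as $N\to\infty$, uniformly over all tuples.

If not, take a sequence of tuples along which the difference stays away from
zero, and pass to a subsequence whose overlap matrices converge to some $Q$.
The fields are sums of i.i.d.\ variables with coefficients $\pm N^{-1/2}$. By
the Lindeberg central limit theorem, they converge in law to a centered
Gaussian vector of covariance $Q$. The boundary of the collision event has
probability zero in this limit. So both row probabilities tend to $\Pi(Q)$, a
contradiction.

The exponents in our bounds therefore change by $o(1)$. Part (a) holds for
large $N$ with $e^{-\gamma N/4}$ in place of $e^{-\gamma N/2}$. Part (b) and the
Corollary hold as stated.

\end{document}
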